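# Learning the Initial Forest: Nearly Tight Query Bounds for Metric Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented algorithms for the metric minimum spanning tree (MST) problem assume that a good prediction has been supplied. We study how many distance queries it takes to learn one from the instance itself. We are given $n$ points in an arbitrary metric and a class of $2^b$ predictors, each proposing up to $q$ candidate edges. The goal is a spanning tree within $1+\varepsilon$ of the best tree contained in any one proposal.

If the predictors do not read distances, $\tilde O(q+nb/\varepsilon)$ queries suffice. If they judge a pair by the distances from its two endpoints, and each proposal can be listed with $q$ queries, then $\tilde O(q+n^{3/2}\sqrt b/\varepsilon)$ queries suffice. For worst-case classes, small $\varepsilon$, and $b$ and $q/n$ not too small, both bounds are optimal up to logarithmic factors until they reach $n^2$. Optimality of the second requires constant $\varepsilon$ and $q\ge nb$. For predictors that use distances arbitrarily, $\Omega(n^2)$ queries can be necessary with only $n$ predictors. These are query bounds: our algorithms also solve $O(\log^2 n)$ optimization problems over the class.

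## 1 Introduction

Minimum spanning trees underlie single-linkage clustering and many network design algorithms. When the points are strings, sets or images, evaluating distances is often the dominant cost. In a general metric this cost is quadratic, since any constant-factor approximation requires $\Omega(n^2)$ distance queries (Indyk, 1999).

Veldt et al. (2025) avoid this barrier with a prediction, called the *initial forest*. If the forest has $t$ components, their algorithm completes it to a spanning tree with $O(nt)$ queries. Veldt et al. (2026) show that the result is a $2\gamma$-approximate MST, where $\gamma\ge1$ measures the quality of the forest. They obtain better instance-specific bounds by using several representative points per component.

This leaves open how to obtain a good forest. One would like to fix a family of predictors, such as all parameter settings of a model or all choices of $t$ cluster centers, and use its best member. But computing a true MST to train on takes quadratically many queries. Trying predictors one at a time takes about $n$ queries each, which is quadratic after $n$ trials. A family described by $b$ bits has $2^b$ members.

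**Our contributions: the query cost of learning a prediction.** We give algorithms that match the best predictor in the family within $1+\varepsilon$. They use no training data and make no assumption about the metric. Their cost depends on what a predictor may look at when it decides whether to propose a pair $\{x,y\}$.

| The decision may depend on | Queries (capped at $n^2$) | Lower bound assumes |
|---|---|---|
| anything except distances | $\tilde\Theta(q+nb/\varepsilon)$ (Theorems 4 and 7) | $q\ge20n$ |
| also the distances from $x$ and from $y$ | $\tilde\Theta(q+n^{3/2}\sqrt b)$ for constant $\varepsilon$ (Theorems 8 and 10) | $q\ge nb$ |
| arbitrary distances | $\Theta(n^2)$ (Theorem 11) | $q\ge2n$ |

Here $q$ bounds both the size of a proposal and the queries needed to list it. The upper bounds hold for every class of the stated type. The lower bounds are for particular classes, and assume $b\ge2\log_2n$ and $\varepsilon\le1/1000$.

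The first row says that one bit of such a prediction can be replaced by $\tilde O(n/\varepsilon)$ queries. For example, take $t=\sqrt n$, as in the experiments of Veldt et al. (2026), and constant $\varepsilon$. Their algorithm spends $O(n^{3/2})$ queries on one forest. With $\tilde O(n^{3/2})$ queries we match the optimal completion of the best of $2^{\sqrt n}$ forests.

The second row applies even when the points have no features other than their distances. With $\tilde O(n^{7/4})$ queries we match the partition-and-complete pipeline run on the best set of $\sqrt n$ centers with balanced cells.

The main difficulty is that the weight of a tree may sit on a few edges, which differ from predictor to predictor. Uniformly sampled pairs therefore do not estimate all tree weights at once. We instead estimate how much each predictor would *improve the tree we already have*. Up to a logarithmic factor, this improvement is a sum over fewer than $2n$ cuts that do not depend on the predictor. Representative points then let us evaluate a sampled cut for the whole class simultaneously.

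## 2 Preliminaries and Related Work

Let $[m]=\{1,\dots,m\}$ and $L=\lceil\log_2n\rceil$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-O(n^{-9})$.

**The metric MST problem.** Let $(\mathcal X,d)$ be a metric space on $n$ points. A query reveals one distance. The *row* of $x$ is the list $d(x,\cdot)$, which costs fewer than $n$ queries. For a set $E$ of pairs, $w(E)$ is its total length and $\operatorname{mst}(E)$ is the least weight of a spanning tree contained in $E$, or $\infty$ if there is none. Write $\operatorname{mst}(\mathcal X)$ for the weight of a true MST. Our algorithms never repeat a query, so they never make more than $n^2$.

**Initial forests.** The overlap $\gamma(F)$ of a spanning forest $F$ is $w(F)$ divided by the largest weight that an MST places inside the components of $F$. The lightest spanning tree containing $F$ is its *optimal completion*. It weighs at most $\gamma(F)\operatorname{mst}(\mathcal X)$ (Veldt et al., 2026, proof of Theorem 1).

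**Predictor classes.** Fix $q\ge n$. A *predictor* $h$ assigns to each metric $d$ a set of pairs $E_h=E_h(d)$, and comes with a procedure that lists $E_h$ using at most $q$ queries. We distinguish two special types.

- An *oblivious* predictor has $E_h$ independent of $d$. It may use any freely available information, such as the raw strings or feature vectors.
- A *local* predictor decides whether $\{x,y\}\in E_h$ by a known function of $x$, $y$ and their two rows. An example is the rule that $x$ and $y$ have the same nearest center.

Given a known class $\mathcal H$ of at most $2^b$ predictors, with $b\ge1$, define

$$\mathrm{OPT}=\min\{\operatorname{mst}(E_h): h\in\mathcal H,\ |E_h|\le q\}.$$

For $\varepsilon\in(0,1]$, a spanning tree *matches* $\mathcal H$ if it weighs at most $(1+\varepsilon)\mathrm{OPT}$. The tree need not lie inside a single $E_h$. We assume $\mathrm{OPT}<\infty$, since otherwise there is nothing to prove.

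**Related work.** Predictions can be learned from earlier instances (Dinitz et al., 2021; Khodak et al., 2022) or drawn from an explicit portfolio (Dinitz et al., 2022). We have one instance, and pay for every distance used in learning. Other work on MSTs with unreliable information considers corrupted distances (Bateni et al., 2024; Anand et al., 2026) and uncertainty intervals (Erlebach et al., 2022). Costs logarithmic in the size of a policy class are familiar from bandits with expert advice (Auer et al., 2002). We are not aware of an earlier subquadratic query bound for matching an arbitrary exponentially large class of metric spanning trees.

We borrow several ideas. Chazelle et al. (2005) express MST weight through component counts, and Czumaj and Sohler (2009) combine this with representatives to estimate the weight of a metric MST. King (1997) verifies an MST by running Borůvka's algorithm on the candidate tree. Our representatives play the same role as those of Veldt et al. (2026), and our outer loop resembles boosting. We also use the following standard form of importance sampling (compare Langberg and Schulman, 2010).

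**Lemma 1.** *Let items $i$ have weights $\omega_i>0$. For each of at most $2^b$ indices $h$, let $f_h(i)\in[0,\omega_i]$ and $F_h=\sum_if_h(i)$. Given $\theta>0$, keep each item independently with probability $p_i=\min\{1,\omega_i/\theta\}$, and let $\hat F_h=\sum_{i\text{ kept}}f_h(i)/p_i$. Put $\beta=b+10\ln n$. With probability at least $1-2n^{-10}$,*

$$F_h/2-\beta\theta\le\hat F_h\le2F_h+\beta\theta\qquad\text{for all }h.$$

*In that case any maximizer $\hat h$ of $\hat F_h$ satisfies $F_{\hat h}\ge\frac14\max_hF_h-\beta\theta$.*

*Proof.* Items with $p_i=1$ are counted exactly. The others contribute $\theta X$, where $X$ is a sum of independent $[0,1]$ variables with some mean $\mu$. We have $\mathbb Ee^X\le e^{(e-1)\mu}$ and $\mathbb Ee^{-X}\le e^{-(1-1/e)\mu}$. By Markov's inequality, the events $X>2\mu+\beta$ and $X<\mu/2-\beta$ each have probability at most $e^{-\beta}$. Take a union bound over $h$. The last claim follows from $2F_{\hat h}+\beta\theta\ge\hat F_{\hat h}\ge\hat F_h\ge F_h/2-\beta\theta$. ∎

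We keep the notation $\beta=b+10\ln n$ throughout.

## 3 Learning with Oblivious Predictors

### 3.1 Scoring a proposal against a fixed tree

Fix a spanning tree $T$ with known edge lengths, and let $W=w(T)$. The improvement offered by a set of pairs $E$ is

$$\Delta(E)=W-\operatorname{mst}(T\cup E).$$

Order the edges of $T$ by length, breaking ties arbitrarily, and run Borůvka's algorithm on $T$. It starts from singletons. In each phase every part *selects* the first edge of $T$ that leaves it, and parts are merged along the selected edges. Let $\mathcal B$ be the family of all parts that occur, other than $\mathcal X$.

The family $\mathcal B$ consists of at most $L$ partitions, and each $A\in\mathcal B$ induces a subtree $T[A]$. Let $a(A)$ be the length of the edge selected by $A$. Every edge of $T$ is selected by one or two sets, so

$$|\mathcal B|<2n,\qquad\sum_{A\in\mathcal B}a(A)\le2W,\qquad\sum_{A\in\mathcal B}w(T[A])\le LW.\tag{1}$$

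We measure how much $E$ shortens the cheapest way out of each set:

$$g_A(E)=\max\Big\{0,\ a(A)-\min_{\{x,y\}\in E,\ x\in A,\ y\notin A}d(x,y)\Big\},\qquad g(E)=\sum_{A\in\mathcal B}g_A(E).$$

**Lemma 2.** *For every $E$, $\ \Delta(E)\le g(E)\le2L\,\Delta(E)$.*

*Proof.* Fix $\rho\ge0$ and call an edge *short* if its length is at most $\rho$. Let $c(\rho)$ and $c'(\rho)$ be the numbers of components formed by the short edges of $T$ and of $T\cup E$. Let $m(\rho)$ count the sets $A\in\mathcal B$ that have $a(A)>\rho$ and are left by a short edge of $E$. The tree $T$ has $c(\rho)-1$ edges longer than $\rho$, and an MST of $T\cup E$ has $c'(\rho)-1$. Hence

$$\Delta(E)=\int_0^\infty\big(c(\rho)-c'(\rho)\big)\,d\rho,\qquad g(E)=\int_0^\infty m(\rho)\,d\rho.$$

It suffices to prove $c-c'\le m\le2L(c-c')$ for each $\rho$.

For the upper bound, suppose one of the partitions contributes $j$ sets to $m$. These sets are disjoint, and each is a union of short-edge components of $T$. So at least $j$ of those components are joined to another one by a short edge of $E$. This gives $c-c'\ge j/2$. Now sum over the partitions.

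For the lower bound, choose for each of the $c-1$ long edges of $T$ a set that selects it. We claim that the indicator vectors of these sets, together with the all-ones vector, are linearly independent. Take a nontrivial combination of the indicators. Among the sets with nonzero coefficient, consider the one whose selected edge $e$ comes first. The edge $e$ leaves none of the other such sets, since their selected edges come later. The combination therefore takes different values at the two ends of $e$, which proves the claim.

If a chosen set is not counted by $m$, then no short edge of $T\cup E$ leaves it. Its indicator lies in the $c'$-dimensional space of vectors that are constant on the short-edge components of $T\cup E$. That space contains the all-ones vector, so there are at most $c'-1$ such sets. Thus $m\ge(c-1)-(c'-1)$. ∎

**Representatives.** Evaluating $g_A$ for every proposal could require the rows of all points in $A$. To avoid this, fix $\delta>0$, walk around $T[A]$, and cut the walk into intervals of length $\delta$. Group the points by the interval containing their first visit, and choose one representative from each group. This needs no queries. It gives at most

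$$1+2w(T[A])/\delta\tag{2}$$

*$\delta$-representatives*, and each $x\in A$ is within distance $\delta$ of its representative $\operatorname{rep}(x)$.

**Tests.** Put $\eta=\varepsilon W/120$. A *test* is a pair $(A,\delta)$, where $A\in\mathcal B$ and $\delta=2^j\eta/n\le a(A)$ for an integer $j\ge0$. A set $E$ *passes* the test if it contains a pair $\{x,y\}$ with $x\in A$, $y\notin A$ and

$$d(\operatorname{rep}(x),y)\le a(A)-2\delta.$$

The rows of the $\delta$-representatives of $A$ determine the outcome for every $E$ at once. The *score* $\sigma(E)$ is the sum of $\delta$ over the tests that $E$ passes.

**Lemma 3.** *For every $E$, $\ \Delta(E)/6-\eta\le\sigma(E)\le4L\,\Delta(E)$.*

*Proof.* By the triangle inequality, passing $(A,\delta)$ implies $g_A(E)\ge\delta$, and $g_A(E)\ge3\delta$ implies passing. The scales form a geometric sequence, so $A$ contributes at most $2g_A(E)$ to the score.

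If $g_A(E)\ge3\eta/n$, then some scale lies in $(g_A(E)/6,\,g_A(E)/3]$, and that test is passed. So $A$ always contributes at least $g_A(E)/6-\eta/(2n)$. Sum over $\mathcal B$ and apply (1) and Lemma 2. ∎

### 3.2 The algorithm and its approximation analysis

> **Algorithm 1: LearnTree**
>
> **Input:** points $\mathcal X$, oblivious class $\mathcal H$, budget $q$, accuracy $\varepsilon$.
> **Output:** a spanning tree of $\mathcal X$.
>
> 1. Discard predictors with $|E_h|>q$. Let $T$ be any spanning star, and query its edges.
> 2. Repeat $\lceil192L\ln(n/\varepsilon)\rceil$ times:
>    - (a) Form the tests of the current tree $T$, and put $\theta=\eta/\beta$.
>    - (b) Keep each test $(A,\delta)$ independently with probability $p=\min\{1,\delta/\theta\}$. Query the rows of the representatives of each kept test.
>    - (c) Find $\hat h$ maximizing the sum of $\delta/p$ over the kept tests that $E_{\hat h}$ passes.
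>    - (d) Query $E_{\hat h}$, and replace $T$ by an MST of $T\cup E_{\hat h}$.
> 3. Return $T$.

If $\varepsilon<1/n$ or $\beta>n$, we instead query all pairs. This stays within the bounds of Theorems 4 and 8.

**Theorem 4.** *For every metric and every class of at most $2^b$ oblivious predictors, LearnTree matches the class with high probability. Its expected number of queries is*

$$O\!\left(q\log^2n+\frac{n(b+\log n)\log^4n}{\varepsilon}\right).$$

*Proof.* Let $h^*$ attain $\mathrm{OPT}$. Consider a round that starts with $W>(1+\varepsilon)\mathrm{OPT}$, and put $G=W-\mathrm{OPT}$. Then $\Delta(E_{h^*})\ge G\ge\varepsilon W/2=60\eta$.

Apply Lemma 1 to the tests, giving $(A,\delta)$ weight $\delta$. Together with Lemma 3, it yields

$$4L\,\Delta(E_{\hat h})\ge\sigma(E_{\hat h})\ge\frac{\sigma(E_{h^*})}4-\eta\ge\frac G{24}-\frac{5\eta}4\ge\frac G{48}.$$

So the round reduces $G$ by at least $G/(192L)$.

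Every distance is at most $\operatorname{mst}(\mathcal X)$, so initially $G\le n\cdot\mathrm{OPT}$. The weight of $T$ never increases. After the stated number of rounds we therefore have $G\le\varepsilon\,\mathrm{OPT}$. There are $O(\log^2n)$ rounds, and each fails with probability at most $2n^{-10}$.

Each set has $J=O(\log n)$ scales, and they sum to at most $2a(A)$. By (1) and (2), the expected number of rows queried in a round is at most

$$\sum_{(A,\delta)}\frac\delta\theta\left(1+\frac{2w(T[A])}\delta\right)\le\frac{4W+2JLW}\theta=O\!\left(\frac{\beta\log^2n}\varepsilon\right).$$

Step (d) adds at most $q$ queries per round. ∎

A forest does not contain a spanning tree, but its missing edges can be made part of the prediction.

**Corollary 5.** *Let $\mathcal F$ be a known family of at most $2^b$ initial forests, each with at most $t$ components. With $\tilde O(n(b+t)/\varepsilon)$ expected queries we can find, with high probability, a tree within $1+\varepsilon$ of the lightest optimal completion of any $F\in\mathcal F$. Its approximation factor for metric MST is at most $(1+\varepsilon)\min_{F\in\mathcal F}\gamma(F)$.*

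*Proof.* Apply Theorem 4, with $q=n$, to all spanning trees that contain a member of $\mathcal F$. There are at most $2^bn^{2t}$ of them. ∎

Theorem 4 also covers models with real parameters. Suppose that pairs are proposed by a family of classifiers of VC dimension $v\ge1$, acting on freely available features. By the lemma of Sauer (1972), the family makes at most $n^{2v}$ distinct proposals. So $\tilde O(q+nv/\varepsilon)$ queries suffice.

### 3.3 Tight instances

All our lower bounds assume that $n$ is sufficiently large, $b\ge2\log_2n$ and $\varepsilon\le1/1000$. They bound the worst-case expected cost of any algorithm that matches a given class with probability at least $2/3$.

Suppose that this cost is $x$. Stop the algorithm after $20x$ queries, and make it query the edges that it outputs. It now succeeds with probability at least $0.6$ and makes at most $Q=20x+n$ queries, so it suffices to bound $Q$.

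As in Indyk (1999), we hide short edges among long ones. All distances between distinct points lie in $[1,2]$, so the triangle inequality is automatic.

A *hidden choice with $k$ options* consists of $k$ disjoint sets of pairs, one of which is chosen uniformly and independently of all other randomness. Pairs of the chosen option have length 1, and pairs of the other options have length 2. No other distance depends on the choice. The choice is *found* if a pair of the chosen option is queried.

**Lemma 6.** *If $X$ is the number of queries made to the options of a hidden choice, then the choice is found with probability at most $2\,\mathbb E[X]/k$.*

*Proof.* Fix all other randomness. Suppose that the algorithm tries $m\le k$ options when all these queries are answered with 2. Then it finds the choice with probability $m/k$. It reaches the $j$th of those options with probability $1-(j-1)/k$, so $\mathbb E[X]\ge m/2$. ∎

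**Theorem 7.** *For $q\ge20n$, there is a class of at most $2^b$ oblivious predictors that requires*

$$\Omega\!\left(\min\left\{n^2,\ q+\frac{nb}{\varepsilon\log n}\right\}\right)$$

*queries to match. This holds even if some proposal is promised to contain a true MST.*

*Proof.* We may assume $\varepsilon\ge1/n$, since at $\varepsilon=1/n$ the bound is already quadratic. Take disjoint sets $U,V$ of $N=\lfloor n/2\rfloor$ points.

We give one construction for each term. Both have $s$ hidden choices on disjoint sets of pairs, with $k$ options per choice and $\ell$ pairs per option. All other distances are 2. The edges of length 1 will form a forest, and we will have $s\ell\ge20\varepsilon n$.

An MST then weighs $2(n-1)-s\ell$. A $(1+\varepsilon)$-approximation contains at least $s\ell-2\varepsilon n\ge0.9s\ell$ edges of length 1, so at least $0.9s$ choices must be found. Lemma 6 gives $0.6\cdot0.9s\le2Q/k$, that is, $Q\ge0.27sk$. Both constructions have $sk\ge4.9n$, so $x=\Omega(sk)$.

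*The term $q$.* Give each $u\in U$ a hidden choice among $k=\min\{N,\lfloor q/n\rfloor\}$ fixed edges to $V$. Here $s=N$ and $\ell=1$. A single predictor proposes all these edges and a spanning star, which is at most $q$ pairs. We have $sk=\Omega(\min\{n^2,q\})$.

*The term in $b$.* Set

$$m=\lceil20\varepsilon n\rceil,\qquad s=\min\{m,\lfloor b/(2\log_2n)\rfloor\},\qquad\ell=\lceil m/s\rceil.$$

Then $s\ell\le42\varepsilon n$. Give each choice its own $\lfloor N/(s\ell)\rfloor\ge1/(100\varepsilon)$ bundles of $\ell$ points of $U$, with all bundles disjoint. An option consists of the $\ell$ edges from one of these bundles to one point of $V$. Thus $N/(100\varepsilon)\le k\le n^2$.

Each point of $U$ has at most one edge of length 1, so these edges form a forest. For each of the $k^s\le2^b$ outcomes, include a predictor that proposes an MST for that outcome. Finally, $sk=\Omega(\min\{n^2,nb/(\varepsilon\log n)\})$. ∎

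## 4 Learning with Predictors That Read Distances

### 4.1 Approximation analysis for local predictors

The tests of Section 3 cannot be evaluated cheaply for local predictors. Whether $h$ proposes $\{x,y\}$ depends on the rows of $x$ and $y$, and the row of a representative does not determine them. We therefore improve large sets, and sets with many nearby points, by direct queries. What remains involves few enough rows to be sampled.

**Theorem 8.** *For every metric, any class of at most $2^b$ local predictors can be matched with high probability using an expected number of queries*

$$O\!\left(q\log^2n+\frac{n^{3/2}\sqrt{b+\log n}\,\log^4n}{\varepsilon}\right).$$

*Proof.* We first remove predictors that propose too many pairs. Apply Lemma 1 to all pairs, with unit weights and $\theta=n^{3/2}/\sqrt\beta$, to estimate $|E_h|$. By locality, we only need the rows of the endpoints of the kept pairs, which number $O(\sqrt{n\beta})$ in expectation. Retain the predictors whose estimate is at most $2q+\beta\theta$. With high probability an optimal predictor $h^*$ is retained, and every retained predictor has $|E_h|\le4q+4n^{3/2}\sqrt\beta$.

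We now run the loop of Algorithm 1 with a different round. Let $K=\lceil\sqrt{n/\beta}\rceil$. Call $A\in\mathcal B$ *large* if $|A|>K$, and *small* otherwise. There are at most $Ln/K$ large sets.

*Direct queries.* Query the rows of the following points, and let $D$ be the set of pairs in these rows:

- the $\delta$-representatives of every large set, for $\delta=\eta K/(Ln)$;
- a random sample containing each point independently with probability $\min\{1,12\ln n/K\}$.

By (1) and (2), this is $O(L^2n/(\varepsilon K))$ rows in expectation. For every large $A$ and every $E$, the triangle inequality gives $g_A(D)\ge g_A(E)-\delta$.

*The remaining improvement.* For small $A$, let

$$f_h(A)=\max\{0,\ g_A(E_h)-g_A(D)\}\in[0,a(A)],$$

and let $F_h$ be the sum of $f_h(A)$ over small sets. The large sets lose at most $\delta Ln/K=\eta$ in total, and $g_A(D\cup E)=\max\{g_A(D),g_A(E)\}$. Hence

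$$g(E_h)-\eta\le g(D)+F_h\le g(D\cup E_h).\tag{3}$$

The value $f_h(A)$ depends only on the proposed pairs between $A$ and

$$Y_A=\{y\notin A:\ d(y,A)<a(A)-g_A(D)\}.$$

The set $Y_A$ contains no point of the random sample. It is also an initial segment of $\mathcal X\setminus A$ ordered by distance to $A$. So $\Pr[|Y_A|\ge K]\le n^{-12}$, and we may assume that $|Y_A|<K$ for all small $A$.

The rows of $A$ identify $Y_A$. By locality, the at most $2K$ rows of $A\cup Y_A$ then determine $f_h(A)$ for every $h$.

*Choosing a predictor.* Apply Lemma 1 to the small sets, with weights $a(A)$ and $\theta=\eta/\beta$. In expectation this keeps $O(\beta/\varepsilon)$ sets and uses $O(K\beta/\varepsilon)$ rows. Let $\hat h$ be the retained predictor with the largest estimate. List and query $E_{\hat h}$, and replace $T$ by an MST of $T\cup D\cup E_{\hat h}$.

Suppose that $W>(1+\varepsilon)\mathrm{OPT}$, so that $G=W-\mathrm{OPT}\ge60\eta$. By Lemmas 1 and 2 and (3),

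$$2L\,\Delta(D\cup E_{\hat h})\ge g(D)+\frac{F_{h^*}}4-\eta\ge\frac{g(E_{h^*})-\eta}4-\eta\ge\frac{G-5\eta}4\ge\frac G5.$$

This is more progress than the proof of Theorem 4 requires. Each of the $O(\log^2n)$ rounds costs $O(q+n^{3/2}\sqrt\beta\log^2n/\varepsilon)$ expected queries. ∎

Veldt et al. (2026) build their initial forests by choosing $t$ centers, assigning each point to its nearest center, and computing an MST of each cell. We can compete with the best choice of centers for this construction. Ties between centers are broken in a fixed order.

**Corollary 9.** *Let $q\ge nt$. Consider all sets of $t$ centers whose cells contain at most $q$ pairs in total. With $\tilde O(q+n^{3/2}\sqrt t/\varepsilon)$ expected queries we can find, with high probability, a tree within $1+\varepsilon$ of the lightest optimal completion of any of the resulting forests.*

*Proof.* A predictor specifies $t$ centers and $t-1$ extra pairs. It proposes those pairs and all pairs with the same nearest center. It is local, and its proposal can be listed with $nt$ queries. There are at most $n^{3t}$ such predictors. Apply Theorem 8 with budget $q+t$. ∎

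### 4.2 Tight instance

The larger cost in Theorem 8 is necessary, even for predictors that only test whether two points are equidistant from a pivot.

**Theorem 10.** *For $q\ge nb$, and under the assumptions of Section 3.3, there is a class of at most $2^b$ local predictors that requires $\tilde\Omega(\min\{n^2,\ q+n^{3/2}\sqrt b\})$ queries to match.*

*Proof.* Theorem 7 gives the term $q$. For the other term, set

$$s=\min\{\lfloor b/\log_2n\rfloor,\lfloor n/300\rfloor\},\qquad K=\lfloor\sqrt{n/(3s)}\rfloor\ge10,\qquad N=sK^2\in[n/4,n/3].$$

With $c=10^{-7}$, we show that $Q=cNsK/\ln N=cN^{3/2}\sqrt s/\ln N$ queries do not suffice.

*Construction.* Take disjoint sets $U,V,Z$ of $N$ points each. Split $U$ into groups $U_1,\dots,U_s$ of size $K^2$, and split $V$ into $K$ blocks of size $sK$.

Join each $u\in U$ to one independent uniform point in every block. Call the resulting graph $\Gamma$, and give its edges length 1. Each $u$ also independently chooses a uniform block index $\kappa(u)$. Let $\pi(u)$ be its neighbor in that block, and call the edge $\{u,\pi(u)\}$ *planted*.

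For each pivot $z\in Z$, choose an independent uniform bijection $\lambda_z:U\cup V\to[2N]$. Choose independent uniform pivots $z_1,\dots,z_s$. For every $i$ and every $u\in U_i$, overwrite $\lambda_{z_i}(u)$ with $\lambda_{z_i}(\pi(u))$. Put

$$d(x,z)=2-\frac{\lambda_z(x)}{2000N}\qquad(x\in U\cup V,\ z\in Z).$$

All remaining distances are 2. We call a query to $d(x,z)$ a *read* of $x$ at $z$.

A predictor $(h_1,\dots,h_s)\in Z^s$ proposes a fixed spanning star, together with all pairs $u\in U_i$, $v\in V$ such that $d(u,h_i)=d(v,h_i)$. There are at most $2^b$ predictors. Each is local and needs at most $ns\le q$ queries.

The predictor $(z_1,\dots,z_s)$ proposes the star and the $N$ planted edges, which form a forest. So $\mathrm{OPT}\le2(n-1)-N$. Every pair outside $\Gamma$ has length at least $1.999$. A matching tree must therefore contain at least $N-0.003n\ge0.9N$ edges of $\Gamma$.

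Given $\kappa$, each unplanted edge of $\Gamma$ is a hidden choice with $sK$ options. By Lemma 6 and Markov's inequality, more than $0.1N$ of them are found with probability at most $20c$. Outside this event, success requires querying $0.8N$ planted edges. In that case at least $0.6s$ groups are *solved*, meaning that at least half of their planted edges are queried.

*Most groups receive little effort.* Let $r=\lfloor100Q/N\rfloor$, so that $1\le r\le sK$. Call $\Gamma$ *typical* if

1. any two points of $U$ have at most $5\ln N$ common neighbors, and
2. any $r$ points of $U\cup V$ span at most $5r\ln N$ edges.

These counts are sums of independent indicators, with means at most $1$ and $r^2/(sK)\le r$ respectively. Such a sum exceeds $M$ with probability at most $2^{-M}$ when $M$ is at least six times its mean. A union bound over $N^2$ pairs and $(2N)^r$ sets shows that $\Gamma$ is typical with probability $1-o(1)$.

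Let $Q_i$ count the queries between $U_i$ and $V\cup Z$. Let $X_i$ count the pairs $(z,e)$ in which $e$ is an edge of $\Gamma$ incident to $U_i$ and both ends of $e$ are among the first $r$ points read at $z$. We have $\sum_iQ_i\le Q$. For typical $\Gamma$ we also have $\sum_iX_i\le5Nr\ln N\le500cNsK$. So all but $0.02s$ groups satisfy

$$Q_i\le100Q/s\qquad\text{and}\qquad X_i\le NK/100.\tag{4}$$

Let $\mathcal E_i$ be the event that $\Gamma$ is typical, group $i$ is solved, and (4) holds at the end of the run. We claim that $\Pr[\mathcal E_i]\le0.06$.

Given the claim, at least $s/2$ of these events occur with probability at most $0.12$. The success probability is then at most $0.12+20c+o(1)<0.6$, which proves the theorem.

*Proof of the claim.* Consider a *null run*, in which the labels of $U_i$ are not overwritten. Stop it just before any query that would violate (4). This run, together with $\Gamma$, is independent of $z_i$ and of the indices $\kappa(u)$ for $u\in U_i$.

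Say that a *collision* occurs if the points read at $z_i$ include either

- some $u\in U_i$ together with $\pi(u)$, or
- distinct $u,u'\in U_i$ with $\pi(u)=\pi(u')$.

Condition on $\Gamma$, $\kappa$ and $z_1,\dots,z_s$, and suppose that $z_i$ differs from the other chosen pivots. Until a collision occurs, each new read at $z_i$ returns a uniform label not yet seen there, in both the real and the null run. We can therefore couple the two runs until a collision occurs or the null run stops.

Consequently, $\mathcal E_i$ implies that $\Gamma$ is typical and one of the following six events occurs. The last five refer to the null run. For typical $\Gamma$, each contributes probability at most $0.01$.

1. The pivot $z_i$ equals another chosen pivot. This has probability at most $s/N=1/K^2$.
2. More than $r$ points are read at $z_i$. At most $N/100$ pivots have this property.
3. More than $r'=10^4Q/(sN)$ points of $U_i$ are read at $z_i$. By (4), at most $N/100$ pivots have this property.
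4. A collision of the first kind occurs among the first $r$ reads at $z_i$. Each pair $(z,e)$ counted by $X_i$ causes one with probability $1/(NK)$, and (4) bounds their number.
5. A collision of the second kind occurs among at most $r'$ points of $U_i$. By typicality, each pair collides with probability at most $5\ln N/K^2$. The total is at most $5r'^2\ln N/K^2\le5\cdot10^8c^2$.
6. At least $K^2/2$ edges of $\Gamma$ incident to $U_i$ are found. In the null experiment all these edges are hidden choices. Apply Lemma 6 to the longer run that is stopped only by the bound on $Q_i$. It finds at most $200Q/(s^2K)\le200cK^2$ of them in expectation, so the probability is at most $400c$.

Adding the six bounds proves the claim. ∎

### 4.3 Unrestricted predictors

Without a restriction such as locality, learning can be as hard as solving the problem from scratch. The construction stores a solution inside the input, in the spirit of the cheat sheets of Aaronson et al. (2016). It protects the solution by polynomial secret sharing (Shamir, 1979).

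**Theorem 11.** *For $q\ge2n$ and $\varepsilon\le1/1000$, there is a class of at most $n$ predictors that requires $\Omega(n^2)$ queries to match.*

*Proof.* Let $m=\lfloor n/10\rfloor$, and choose a prime $p\in[3m,6m]$. Take disjoint point sets $U=\{u_1,\dots,u_m\}$, $V=\mathbb F_p$ and $Z$, with $|Z|=m$.

For each $z\in Z$, choose an independent uniform polynomial $f_z$ over $\mathbb F_p$ of degree less than $2m$. For $v=1,\dots,2m$, set $d(z,v)=2-f_z(v)/(1000p)$, reading field elements as integers in $[0,p)$. Choose $z^*\in Z$ uniformly, and place $u_j$ at distance 1 from its *partner* $f_{z^*}(2m+j)\in V$. All other distances are 2.

Predictor $z$ reads its $2m$ stored values and interpolates $f_z$. It proposes a fixed star and the pairs $\{u_j,f_z(2m+j)\}$. On metrics whose stored values are not of this form, it proposes only the star. As before, a matching tree contains at least $m-0.003n\ge0.9m$ edges of length 1.

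Any $m$ stored values of $f_{z^*}$, together with the $m$ partners, are independent and uniform. So, until more than $m$ values are read at $z^*$, we can couple the run with one in which the partners are independent of all the polynomials.

That second run is independent of $z^*$, so it reads more than $m$ values there with probability at most $Q/m^2$. By Lemma 6, it finds $0.9m$ partners with probability at most $2Q/(0.9mp)\le Q/m^2$. Hence $0.6\le2Q/m^2$. ∎

## 5 Algorithm Variants and Runtime

**Checking the result.** Matching a class is of little use if all its predictors are poor. The same tests give an instance-specific bound on the gap to a true MST, without knowledge of $\gamma$.

**Corollary 12.** *Given a spanning tree of weight $W$, let $\Delta^*=W-\operatorname{mst}(\mathcal X)$. With $O(n\log^3n/\varepsilon)$ expected queries we can compute a number $X$ such that, with high probability,*

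$$\Delta^*\le X\le96L\,\Delta^*+\varepsilon W/4.$$

*Proof.* If $\varepsilon<1/n$, query all pairs. Otherwise, query the tree and run steps (a) and (b) of Algorithm 1 with $b=1$. Let $\hat\sigma$ be the resulting estimate of the score of the set of all pairs. Lemmas 1 and 3 give $\Delta^*/12-3\eta/2\le\hat\sigma\le8L\Delta^*+\eta$. Return $X=12\hat\sigma+18\eta$. ∎

This makes either learning algorithm robust. Run it with accuracy $\varepsilon'=\varepsilon/(1200L)$, and accept its tree if $X\le\varepsilon W/2$. Otherwise query all pairs. With high probability the output is a $(1+\varepsilon)$-approximate MST, however poor the predictors are. If $\mathrm{OPT}\le(1+\varepsilon')\operatorname{mst}(\mathcal X)$, then with high probability $\Delta^*\le3\varepsilon'W$ and the tree is accepted. In that case the query bounds grow only by logarithmic factors.

**Runtime.** Suppose that each proposal can be listed in polynomial time. Then LearnTree runs in polynomial time apart from its $O(\log^2n)$ executions of step (c). That step is a training problem with $O(\beta/\varepsilon)$ weighted examples in expectation. Each example is a known set of pairs, and a predictor is rewarded for proposing at least one of them. For an arbitrary class, this may require enumerating all $2^b$ predictors. The same applies to the filtering and maximization in Theorem 8.

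## 6 Conclusions and Discussion

For constant $\varepsilon$, oblivious or local predictors with $n^{1-\Omega(1)}$ bits and budget $q=n^{2-\Omega(1)}$ can be matched on any metric with truly subquadratically many queries. In this range the initial forest does not have to be supplied in advance. Our lower bounds show that the costs are nearly optimal for worst-case classes in the stated parameter ranges, and that no such result holds for unrestricted predictors.

Several questions remain. We have not determined the optimal dependence on $\varepsilon$ for local predictors, or their cost when $q<nb$. Theorem 10 does not use nearest-center partitions, so Corollary 9 may be improvable. Finally, we have not implemented the algorithms, and it would be useful to identify expressive predictor classes for which step (c) can be solved efficiently.
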